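# Limits of Distributed Preconditioning for Large-Scale Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When the equations of a linear system are divided among $m$ machines, each machine can premultiply its equations by an invertible matrix without changing the solution. Accelerated Projection-Based Consensus (APC) attains the rate of one particular preconditioning of this kind. The best one, with condition number $\kappa^*$, would solve the system in $O(\sqrt{\kappa^*}\log(1/\epsilon))$ rounds. We show that this speed cannot be reached. For large square systems the worst-case number of rounds is

$$\Theta\Big(\sqrt{\kappa^*\min\{m,\kappa^*\}}\,\log(1/\epsilon)\Big),$$

which the preconditioning behind APC already achieves. The lower bound allows arbitrary local computation and arbitrary messages of total length $o(n^2)$, where $n$ is the number of unknowns. For messages of nearly linear length, it holds even if the taskmaster first inspects the whole matrix and stores any $n^{2-\delta}$ bits about it. Finally, for overdetermined systems, we show that projection-based methods need order $\sqrt{m\kappa^*}\log(1/\epsilon)$ rounds, even when $\kappa^*=1$.

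## 1 Introduction

Large linear systems are often solved by machines that each hold some of the equations and exchange vectors with a taskmaster. The cost is then governed by the number of communication rounds, and preconditioning is the main tool for reducing it.

Azizan-Ruhi, Lahouti, Avestimehr and Hassibi [1] introduced APC for this setting. Its convergence time is of order $\sqrt{\kappa(X)}$, where $X$ is the average of the projections onto the machines' row spaces. They also showed that the distributed heavy-ball method (D-HBM) attains the same rate once each machine orthonormalizes its rows. Later work [2] relates $\kappa(X)$ to the angles between the row spaces.

Orthonormalization is only one distributed preconditioning, and a machine chooses it without regard to the others. This raises two questions. (a) Can some method match the speed of the *best* distributed preconditioning? (b) Does it help if the taskmaster studies the whole matrix in advance?

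The gap between the condition numbers is understood. Results of van der Sluis [3] and Demmel [4] on Jacobi scaling give $\kappa(X)\le m\kappa^*$. Jambulapati et al. [5] proved that diagonal Jacobi scaling at most squares the optimal condition number, showed that this is tight, and asked whether a running time proportional to $\sqrt{\kappa^*}$ is possible. A bad example for Jacobi scaling does not answer (a), because a solver may learn a better scaling or do without one.

Lower bounds for solvers are known under span assumptions [6, 7] and for matrix-vector queries [8, 9, 10]. For unrestricted messages there are bounds for one round [7] and bounds on the total number of bits [11, 12]. These results do not treat systems that are promised to have a much better distributed preconditioning, and they allow no preprocessing of the matrix.

Our main contribution is a tight negative answer to both questions. We construct square systems with $\kappa(X)\le\kappa$ and, given enough machines, $\kappa^*=O(\sqrt\kappa)$. The best preconditioning therefore has convergence time $O(\kappa^{1/4})$. Yet no protocol with limited communication and storage improves on the APC rate $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ (Section 3). Comparison with existing methods shows that the resulting bound is optimal for every $m$ and $\kappa^*$ (Section 4). A second construction treats overdetermined systems (Section 5).

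## 2 The Setup

Consider a consistent system $Ax=b$, where $A\in\mathbb R^{N\times n}$ has full column rank, with solution $x^*$. Machine $i$ holds $[A_i,b_i]$, where $A_i\in\mathbb R^{p\times n}$ has full row rank and $N=mp$. The partition is part of the input. The system is *square* if $N=n$. Define

$$Q_i=A_i^T(A_iA_i^T)^{-1}A_i,\qquad X=\frac1m\sum_{i=1}^m Q_i,\qquad \rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The optimal rate of APC is $\rho(\kappa(X))$ [1]. The *convergence time* of a rate $\rho$ is $1/\log(1/\rho)$.

A *distributed preconditioning* multiplies $[A_i,b_i]$ by $W_i^{1/2}$, with $W_i\succ0$. The best condition number obtainable in this way is

$$\kappa^*=\inf_{W_1,\dots,W_m\succ0}\ \kappa\Big(\sum_{i=1}^m A_i^TW_iA_i\Big).$$

The choice $W_i=(A_iA_i^T)^{-1}$ shows that $\kappa^*\le\kappa(X)$.

A **$(t,S,C)$-protocol** has three stages.

1. *Preprocessing.* The taskmaster sees all of $A$, but not $b$. It publishes an $S$-bit string, the *advice*, and retains nothing else.
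2. *Communication.* In each of $t$ rounds, the machines simultaneously publish messages. The message of machine $i$ is any function of $[A_i,b_i]$, the advice and all messages from earlier rounds. The message lengths are fixed in advance and sum to at most $C$ bits.
3. *Output.* The taskmaster returns $\hat x$, any function of $b$, the advice and the messages.

All stages may use shared randomness, and the functions need only be measurable. Since messages are public, communication from the taskmaster to the machines is free.

## 3 A Lower Bound for All Protocols

### 3.1 The Construction

Fix $m\ge2$, $\kappa>1$, $t\ge0$ and $p\ge t+1$. Put

$$\rho=\rho(\kappa),\qquad L=2t+1,\qquad d=\lfloor p/(t+1)\rfloor .$$

Draw independent Haar matrices $U_1,\dots,U_L\in SO(d)$ and an independent uniform unit vector $v\in\mathbb R^d$. As in classical lower bounds [6], we start from a chain. For $y=(y_0,\dots,y_L)$ with $y_j\in\mathbb R^d$, let

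$$(By)_0=\sqrt{1+\rho^2}\,y_0,\qquad (By)_j=y_j-\rho U_jy_{j-1}\quad(1\le j\le L).$$

We call the $j$th block of $B$ *link $j$*. It will be given to a set $H_j$ of $h$ machines.

These sets must meet two competing requirements. No machine may hold two consecutive links, so that information advances by only one link per round. But each machine should hold a dense, irregular sample of the links, so that the machines' preconditioners can add up to an approximation of $(BB^T)^{-1}$.

**The sets $H_j$.** Suppose that $\min\{m,\sqrt\kappa\}\ge4$, and let $q$ be the largest power of two not exceeding this minimum. Label $q$ of the machines by the elements of the field $\mathbb F_q$. Let $g$ generate $\mathbb F_q^\times$, and let $\psi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Set

$$H_j=\{i\in\mathbb F_q:\ \psi(ig^j)=1,\ \psi(ig^{j+1})=-1\}.$$

Then $H_j\cap H_{j+1}=\emptyset$, and

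$$\mathbf 1[i\in H_j]=\tfrac14\big(1+\psi(ig^j)-\psi(ig^{j+1})-\psi(i(1+g)g^j)\big).\tag{1}$$

Since $1+g\ne0$, summing over $i$ gives $h=|H_j|=q/4$.

If $\min\{m,\sqrt\kappa\}<4$, we take $h=1$ and give the links alternately to machines 1 and 2.

**The equations.** Slack variables keep the system square. For each $j$, introduce vectors $z_{j,i}\in\mathbb R^d$, $i\in H_j$, subject to $\sum_{i\in H_j}z_{j,i}=0$. We represent them by $(h-1)d$ coordinates in a fixed orthonormal basis of this subspace. Each machine $i\in H_j$ receives

$$(By)_j+z_{j,i}=\begin{cases}\beta\sqrt{1+\rho^2}\,v,&j=0,\\0,&j\ge1,\end{cases}\qquad\text{where }\ \beta=\Big(\sum_{j=0}^L\rho^{2j}\Big)^{-1/2}.\tag{2}$$

A machine holds at most $t+1$ links, and hence at most $p$ equations. We bring its count to exactly $p$ with equations $\sqrt\nu\,u_l=0$, each in a new scalar unknown, where $\nu=2+\rho^2-1/h$.

The result is a square system in $x=(y,z,u)$. Its solution has norm one and is given by

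$$y_j^*=\beta\rho^jv_j,\qquad z^*=0,\qquad u^*=0,\qquad\text{where }v_j=U_j\cdots U_1v.\tag{3}$$

### 3.2 Convergence Analysis

**Theorem 1.** *There is an absolute constant $c>0$ for which the system above has the following properties.*

*(a) For every outcome of the random choices, $A$ is invertible and*

$$\kappa(X)\le\kappa,\qquad \kappa^*\le400\max\{\sqrt\kappa,\ \kappa/m\}.$$

*(b) Suppose that*

$$(S+p)(C+p)\le \frac{c\,p^3}{(t+1)^7}.\tag{4}$$

*Then every $(t,S,C)$-protocol satisfies, with probability at least $0.9$,*

$$\|\hat x-x^*\|\ge\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{t+1}.$$

This determines the number of rounds as a function of the optimal condition number.

**Corollary 2.** *Fix $m\ge2$, $K\ge2$ and $0<\epsilon\le1/100$. Let $n=mp\to\infty$, with budgets satisfying $C/n\to\infty$ and $(S+n)C=o(n^3)$. Consider protocols that achieve $\|\hat x-x^*\|\le\epsilon$ with probability at least $2/3$ on every square system with $\kappa^*\le K$ and $\|x^*\|\le1$. For all large $n$, the least number of rounds of such a protocol is*

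$$\Theta\Big(\sqrt{K\min\{m,K\}}\,\log(1/\epsilon)\Big),$$

*with absolute implied constants. The upper bound uses no advice.*

The proofs are in the supplementary material.

### 3.3 Communication and Storage

For fixed $m$ and $t$, condition (4) covers two notable regimes.

- Without advice, the machines may exchange any $o(n^2)$ bits.
- If they exchange $n\operatorname{polylog}n$ bits, the advice may have $n^{2-\delta}$ bits, for any fixed $\delta>0$.

The second regime includes every preconditioner with a description of that length, whether or not it is block diagonal. Examples are diagonal scalings, sparse incomplete factorizations and low-rank coarse corrections. It also includes a distributed setup phase with any number of rounds before $b$ arrives, since the transcript of that phase can serve as the advice.

The exponent 2 is optimal in both regimes. With $O(n^2)$ bits of either kind, the taskmaster can obtain $X$ to any fixed accuracy in operator norm. One round then suffices, because $Xx^*=\frac1m\sum_iA_i^+b_i$.

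## 4 Comparison with Related Methods

### 4.1 APC and the Block Cimmino Method

The following bounds are block versions of those in [3, 4, 5]. We do not claim them as new, and we include the short proof in the supplementary material.

**Proposition 3.** *If $\kappa^*\le K$, the eigenvalues of $mX$ lie in $[1/K,\,m]$. If the system is square, they lie in $[1/K,\,\min\{m,K\}]$.*

On square systems APC therefore has convergence time $O(\sqrt{K\min\{m,K\}})$, which matches the lower bound. The block Cimmino method has convergence time $O(\kappa(X))=O(K\min\{m,K\})$ [1].

### 4.2 Optimally Preconditioned D-HBM

If the best matrices $W_i$ are handed to the machines, D-HBM has convergence time $O(\sqrt K)$. The good $W_i$ that we exhibit for our construction contain the products $U_j\cdots U_{l+1}$ for pairs of links $l<j$ held by machine $i$. Every such product involves a link that the machine does not hold. Theorem 1 shows that no short summary can replace these products.

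**Table 1.** Convergence times on square systems with $\kappa^*\le K$.

| Method | Information computed in advance | Convergence time |
|---|---|---|
| Block Cimmino | none | $O(K\min\{m,K\})$ |
| APC | none | $O(\sqrt{K\min\{m,K\}})$ |
| Any protocol satisfying (4), worst case | any $S$ bits | $\Omega(\sqrt{K\min\{m,K\}})$ |
| Optimally preconditioned D-HBM | $m$ dense $p\times p$ matrices | $O(\sqrt K)$ |

### 4.3 Two-Party Lower Bounds

Distributed lower bounds are often proved by dividing the machines into two fixed groups, as in [7]. That approach cannot give Corollary 2. Merging machines does not increase $\kappa^*$, and the proof of Proposition 3 allows unequal blocks. Hence any two groups, each pooling its equations, can solve the system in $O(\sqrt K\log(1/\epsilon))$ rounds. Our proof uses a different division of the machines at each link.

## 5 A Lower Bound for Overdetermined Systems

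For $N>n$, Proposition 3 gives only $\kappa(X)\le mK$. We show that projection-based methods do pay the full factor $m$.

Let $\pi_i$ be the orthogonal projection onto $\{x:A_ix=b_i\}$, and define

$$\mathcal V_0=\{0\},\qquad \mathcal V_{t+1}=\operatorname{span}\Big(\mathcal V_t\cup\bigcup_i\pi_i(\mathcal V_t)\Big).$$

A method is *projection-based* if its estimate after $t$ rounds lies in $\mathcal V_t$. It may project any number of points per round, and its coefficients may depend on the whole system. This class contains the block Cimmino method started at zero and its Krylov accelerations. It also contains APC started from the minimum-norm local solutions, since the local APC update is $(1-\gamma)x_i+\gamma\pi_i(\bar x)$.

**Theorem 4.** *For all $m\ge3$, $K\ge1$ and $t\ge1$, there is a system with $m(t+1)$ unknowns, $\kappa^*\le K$ and $\|x^*\|=1$ such that*

$$\|x-x^*\|\ge\rho\big(1+(m-1)K\big)^t\qquad\text{for all }x\in\mathcal V_t.$$

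The optimal convergence time in this class is thus $\Theta(\sqrt{mK})$. For $K=1$, the lower bound equals the APC guarantee $\frac{\sqrt m-1}{\sqrt m+1}$ exactly. The proof is in the supplementary material.

## 6 Conclusion

We determined the number of rounds needed to solve a large square system in terms of its best distributed preconditioning. That preconditioning can reduce the convergence time of APC to its square root. In the worst case, protocols with limited communication and storage recover at most a constant factor of this gain.

Our bound requires blocks that are polynomially large in the number of rounds, so it does not apply to the diagonal problem of [5]. We leave open whether $S$ and $C$ can both be nearly quadratic in Theorem 1, and whether Theorem 4 extends to arbitrary protocols.

---

# Supplementary Material

## A Proof of the Main Result

### A.1 The Condition Numbers

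We first prove Theorem 1(a). Let $R_j=U_j\cdots U_1$, with $R_0=I$. Substitute $R_jy_j$ for $y_j$ and $R_jz_{j,i}$ for $z_{j,i}$, and multiply the equations of link $j$ by $R_j^T$. These are orthogonal transformations of the unknowns and of each machine's rows, so they preserve $\kappa(X)$ and $\kappa^*$. We may therefore assume that every $U_j=I$. We omit tensor factors $I_d$ and treat $B$ as an $(L+1)\times(L+1)$ matrix.

**The bound on $\kappa(X)$.** The matrix $BB^T$ is tridiagonal with diagonal $1+\rho^2$. Its first off-diagonal entry has magnitude at most $\sqrt2\rho$, and the others have magnitude $\rho$. The inequalities $2\sqrt2|w_0w_1|\le2w_0^2+w_1^2$ and $2|w_jw_{j+1}|\le w_j^2+w_{j+1}^2$ show that its off-diagonal part has norm at most $2\rho$. So the singular values of $B$ lie in $[1-\rho,1+\rho]$. In particular, $\|B\|\le2$ and $\|B^{-1}\|\le\sqrt\kappa$.

Because the slack variables of each link sum to zero,

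$$\|Ax\|^2=h\|By\|^2+\|z\|^2+\nu\|u\|^2.\tag{5}$$

We also have

$$h(1-\rho)^2\le1\le\nu\le h(1+\rho)^2.$$

The first inequality is clear for $h=1$, and otherwise $h(1-\rho)^2=q/(\sqrt\kappa+1)^2\le1$. The last follows from $2-1/h\le h$. Hence $A$ is invertible and $\kappa(A^TA)\le(1+\rho)^2/(1-\rho)^2=\kappa$.

The $d$ rows in (2) are orthogonal, with squared norm $1+\rho^2+(1-1/h)=\nu$. Links that are not consecutive share no unknowns. Thus $A_iA_i^T=\nu I$ for every $i$, so $X=A^TA/(m\nu)$ and $\kappa(X)\le\kappa$.

**The bound on $\kappa^*$.** If $\min\{m,\sqrt\kappa\}<4$, the claim follows from $\kappa^*\le\kappa$. Assume from now on that $4\le q\le\sqrt\kappa$.

For $i\in\mathbb F_q$, let $D_i=\operatorname{diag}(\mathbf 1[i\in H_j])_j$. Let $z_i=(z_{j,i})_j$, with zeros where $i\notin H_j$, and put $r_i=D_iBy+z_i$. Define

$$\Phi(x)=\|Ax\|^2+\frac{16}{q}\sum_{i\in\mathbb F_q}\|B^{-1}r_i\|^2.$$

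The vector $r_i$ consists of entries of $A_ix$ and zeros. Therefore $\Phi(x)=\sum_ix^TA_i^TW_iA_ix$ for some $W_i\succeq I$, and it suffices to bound $\Phi$ on both sides.

For the lower bound, note that $\sum_ir_i=(q/4)By$. By Cauchy–Schwarz, $\|y\|^2\le\frac{16}q\sum_i\|B^{-1}r_i\|^2$. With (5), this gives $\Phi(x)\ge\|x\|^2$.

For the upper bound, let $G=B^{-T}B^{-1}$. The matrix $B^{-1}$ is lower triangular with $0\le(B^{-1})_{jl}\le\rho^{j-l}$ for $j\ge l$. It follows that

$$0\le G_{jl}\le\frac{\rho^{|j-l|}}{1-\rho^2}.$$

Let $\Sigma_i=\operatorname{diag}(\psi(ig^j))_j$. By orthogonality of characters, $\frac1q\sum_i\Sigma_iG\Sigma_i$ retains the entries of $G$ with $j\equiv l\pmod{q-1}$ and is zero elsewhere. Its norm is at most its largest row sum, which is at most

$$\frac1{1-\rho^2}\cdot\frac{1+\rho^{q-1}}{1-\rho^{q-1}}\le\frac{\sqrt\kappa}2\Big(1+\frac{\sqrt\kappa}{q-1}\Big)\le\frac{2\kappa}q.\tag{6}$$

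Here we used $\rho\le e^{-2/\sqrt\kappa}$, $\coth s\le1+1/s$ and $4\le q\le\sqrt\kappa$.

By (1), $D_i=\frac14(I+\Sigma_i-\Sigma_{gi}-\Sigma_{(1+g)i})$. Multiplication by $g$ or by $1+g$ permutes $\mathbb F_q$. Convexity and (6) therefore give

$$\frac1q\sum_i\|B^{-1}D_iBy\|^2\le\frac14\Big(\|y\|^2+3\cdot\frac{2\kappa}q\|By\|^2\Big)\le\Big(\frac14+\frac{6\kappa}q\Big)\|y\|^2.$$

Since $\|B^{-1}r_i\|^2\le2\|B^{-1}D_iBy\|^2+2\kappa\|z_i\|^2$, we obtain

$$\Phi(x)\le\Big(q+8+\frac{192\kappa}q\Big)\|y\|^2+\Big(1+\frac{32\kappa}q\Big)\|z\|^2+3\|u\|^2\le\frac{195\kappa}q\|x\|^2.$$

As $q>\frac12\min\{m,\sqrt\kappa\}$, part (a) follows. ∎

### A.2 Crossing One Link

Part (b) is a pointer-chasing statement, and the induction over rounds follows the pattern of Nisan and Wigderson [13]. Spreading advice over many instances is a known technique (see [14]), as is tracking the correlation that advice creates between inputs [15]. We measure progress in a transport distance, so that the losses at successive links add up instead of multiplying.

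A *frame* is a $d\times k$ matrix with orthonormal columns. For a random frame $V$ and a random variable $Y$, define

$$\omega(V\mid Y)=\min\big\{\mathbb E\|V-V'\|_F:\ V'\text{ is a uniform frame independent of }Y\big\}.$$

Equivalently, $\omega(V\mid Y)$ is the expected 1-Wasserstein distance between the conditional law of $V$ and the uniform law. The spaces are compact, so optimal couplings exist and can be chosen measurably. Replacing $Y$ by a function of $Y$ cannot increase $\omega$. Information is measured in nats.

We use two standard facts.

**Transport inequality.** For $d\ge4$, a random $U\in SO(d)$ with law $\lambda$ can be coupled with a Haar matrix $U'$ so that

$$\mathbb E\|U-U'\|_F^2\le\frac{16}d\,D(\lambda\,\|\,\mathrm{Haar}).\tag{7}$$

Indeed, $SO(d)$ has Ricci curvature $(d-2)/4$ in the Frobenius metric [16]. The Bakry–Émery criterion and the Otto–Villani theorem [17] give the inequality with constant $8/(d-2)$ for geodesic distance, which dominates Frobenius distance.

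**Norm of independent frames.** Let $F_1,\dots,F_r$ be independent uniform frames, with $k\le d/2$ and $rk\le d$. Then $F=[F_1,\dots,F_r]$ satisfies

$$\mathbb E\|F\|_{\rm op}^2\le20.\tag{8}$$

To see this, obtain $F_a$ from the QR factorization of a standard Gaussian matrix $\Gamma_a$. The triangular factor is independent of $F_a$. Its mean is diagonal, with entries at least $\sqrt{2(d-k+1)/\pi}\ge\sqrt d/2$. Jensen's inequality gives $\frac d4\mathbb E\|F\|_{\rm op}^2\le\mathbb E\|[\Gamma_1,\dots,\Gamma_r]\|_{\rm op}^2$. This Gaussian norm has mean at most $2\sqrt d$ and variance at most 1, so the right side is at most $5d$.

**Lemma 5.** *Let $d\ge4$ and $1\le k\le d/2$. Let $U,Y,Z$ be jointly distributed, with $U$ Haar on $SO(d)$, and let the frame $V$ be a function of $(Y,Z)$. Then*

$$\omega(UV\mid Y,Z)\le\omega(V\mid U,Z)+26\sqrt{\frac{k\,I(U;Z)}{d^2}+\frac{I(U;Y\mid Z)}d}.$$

*Proof.* Condition on a value of $Z$. Under this conditioning, let $\delta$ be the relative entropy of $U$ with respect to Haar measure, and let $J=I(U;Y)$. Their averages over $Z$ are $I(U;Z)$ and $I(U;Y\mid Z)$. By concavity of the square root, it suffices to show that

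$$\omega(UV\mid Y)\le\omega(V\mid U)+26\sqrt{k\delta/d^2+J/d}.$$

Choose a uniform frame $V'$, independent of $U$, that attains $\omega(V\mid U)$. Put $r=\lfloor d/k\rfloor\ge d/(2k)$. Given $U$, draw $r$ independent copies $(Y_a,V'_a)$ of $(Y,V')$. Write $V_a=V(Y_a)$ and $\mathbf Y=(Y_1,\dots,Y_r)$. The frames $V_a'$ are independent and uniform given $U$, and hence also unconditionally.

Next draw $F=[F_1,\dots,F_r]$ from the conditional law of $[V'_1,\dots,V'_r]$ given $\mathbf Y$, using fresh randomness. This has three consequences:

- the $F_a$ are independent uniform frames;
- $\mathbb E\|V_a-F_a\|_F=\omega(V\mid U)$ for each $a$;
- $U$ and $F$ are conditionally independent given $\mathbf Y$.

By the last property, the law of $U$ given $(\mathbf Y,F)$ has expected relative entropy $\delta+I(U;\mathbf Y)$ with respect to Haar measure. This is at most $\delta+rJ$, because the $Y_a$ are independent given $U$. Applying (7) to these conditional laws gives a Haar matrix $U'$, independent of $(\mathbf Y,F)$, with

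$$\mathbb E\|U-U'\|_F^2\le16(\delta+rJ)/d.$$

Each $U'F_a$ is a uniform frame independent of $Y_a$. The triangle inequality and Cauchy–Schwarz now yield

$$\begin{aligned}\omega(UV\mid Y)&\le\frac1r\sum_a\mathbb E\|UV_a-U'F_a\|_F\\&\le\omega(V\mid U)+r^{-1/2}\,\mathbb E\|(U-U')F\|_F\\&\le\omega(V\mid U)+r^{-1/2}\big(\mathbb E\|U-U'\|_F^2\cdot\mathbb E\|F\|_{\rm op}^2\big)^{1/2}.\end{aligned}$$

By (8), the last term is at most $\sqrt{320(\delta/r+J)/d}\le26\sqrt{k\delta/d^2+J/d}$. ∎

### A.3 Following the Chain

**Lemma 6.** *Run a $(t,S,C)$-protocol on the system of Section 3.1. Let $t<l\le L$, and let $w$ be a unit vector computed from $v$, the advice, the messages and the shared randomness. Then*

$$\mathbb E|\langle w,v_l\rangle|\le60(t+1)\Delta^{1/4},\qquad\text{where }\ \Delta=\frac{(S+d)(C+d)}{d^3}.$$

*Proof.* Fix the shared randomness. We may assume $\Delta\le1/4$, since the bound is trivial otherwise. As $\Delta\ge1/d$, this gives $d\ge4$. Set

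$$k_0=\frac{S+d}{d\sqrt\Delta}=\frac{d^2\sqrt\Delta}{C+d},\qquad k=\lfloor k_0\rfloor .$$

The two expressions show that $1\le k_0\le d/2$. Using $k_0/2\le k\le k_0$, we get

$$\eta:=26\sqrt{\frac{k(S+kC)}{d^2}+\frac Sd}\le26\sqrt k\,\sqrt{\frac{kC}{d^2}+\frac{2S}{kd}}\le59\sqrt k\,\Delta^{1/4}.\tag{9}$$

Let $V_0$ be a uniform frame independent of the matrices $U_j$. Run the protocol $k$ times in parallel, using the columns of $V_0$ as the vector $v$. The advice depends only on $A$, so all runs share it. Each run, taken alone, has the original distribution.

Put $V_j=U_jV_{j-1}$. Let $\Pi_j$ consist of $V_0$, the advice and the messages of the first $j$ rounds of all runs. Let $U_{-j}$ denote all the matrices except $U_j$. We claim that

$$\omega_j:=\omega(V_j\mid\Pi_{j-1},U_{-j})\le j\eta\qquad(1\le j\le t+1).\tag{10}$$

For $j=1$, apply Lemma 5 with $U=U_1$ and $Y=V=V_0$, letting $Z$ consist of the advice and $U_{-1}$. The frame $V_0$ is independent of $(U_1,Z)$, and $I(U_1;Z)\le S$. Hence $\omega_1\le\eta$.

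For $j\ge2$, let $Z$ consist of

- $\Pi_{j-2}$,
- all the matrices except $U_{j-1}$ and $U_j$, and
- the messages sent in round $j-1$ by the machines in $H_j$.

We verify four properties of $Z$.

*(i) $\omega(V_{j-1}\mid U_j,Z)\le\omega_{j-1}$.* No machine in $H_j$ holds $U_{j-1}$. Therefore $(U_j,Z)$ is a function of $(\Pi_{j-2},U_{-(j-1)})$.

*(ii) $\omega_j\le\omega(V_j\mid U_{j-1},Z)$.* No machine outside $H_j$ holds $U_j$. Therefore $(\Pi_{j-1},U_{-j})$ is a function of $(U_{j-1},Z)$.

*(iii) $I(U_j;Z)\le S+kC$.* Apart from at most $S+kC$ bits, $Z$ consists of $V_0$ and the other matrices, which are jointly independent of $U_j$.

*(iv) $I(U_j;U_{j-1}\mid Z)\le S$.* Given $V_0$ and the other matrices, $U_j$ and $U_{j-1}$ are independent. Conditioning on the advice raises their mutual information by at most $S$. Now reveal the messages in $Z$ one at a time, in chronological order. Given what is already revealed, each message is a function of just one of the two matrices, because no machine holds both. Revealing it cannot increase the mutual information, since $I(U;Y\mid T,f(U,T))\le I(U;Y\mid T)$ by the chain rule.

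The frame $V_{j-1}$ is a function of $(U_{j-1},Z)$. Lemma 5, with $U=U_j$, $Y=U_{j-1}$ and $V=V_{j-1}$, now gives $\omega_j\le\omega_{j-1}+\eta$. This proves (10).

For $l>t$, the frame $V_l$ is obtained from $V_{t+1}$ by a rotation determined by $U_{-(t+1)}$. So (10) provides a uniform frame $V'$, independent of $\Pi_t$, with $\mathbb E\|V_l-V'\|_F\le(t+1)\eta$.

Let $w_a$ be the vector computed in run $a$, and let $e_a$ be the $a$th coordinate vector. Since $w_a$ is a function of $\Pi_t$, we have $\mathbb E|\langle w_a,V'e_a\rangle|\le d^{-1/2}$. Hence

$$\mathbb E|\langle w,v_l\rangle|=\frac1k\sum_{a=1}^k\mathbb E|\langle w_a,V_le_a\rangle|\le\frac1{\sqrt d}+\frac{(t+1)\eta}{\sqrt k}.$$

The lemma follows from (9) and $d^{-1/2}\le\Delta^{1/4}$. ∎

### A.4 The Error of the Output

We now prove Theorem 1(b). Since $p/(2(t+1))\le d\le p$, condition (4) gives $\Delta\le8c/(t+1)^4$. Take $c=1200^{-4}/8$, so that the bound in Lemma 6 is at most $1/20$.

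Let $w_j$ be a unit vector in the direction of the block $\hat y_j$ of the output, or a fixed unit vector if $\hat y_j=0$. By (3),

$$\|\hat y_j-y_j^*\|^2\ge\beta^2\rho^{2j}\big(1-\langle w_j,v_j\rangle^2\big).$$

Since $L=2t+1$,

$$\sum_{j=t+1}^L\beta^2\rho^{2j}=\frac{\rho^{2t+2}}{1+\rho^{2t+2}}\ge\frac12\rho^{2t+2}.$$

Therefore $\|\hat x-x^*\|^2\ge\frac12\rho^{2t+2}(1-\xi)$, where $\xi$ is a fixed convex combination of the quantities $\langle w_j,v_j\rangle^2$ with $j>t$. Lemma 6 gives $\mathbb E\xi\le1/20$. By Markov's inequality, $\xi\le1/2$ with probability at least $0.9$. On that event, $\|\hat x-x^*\|\ge\frac12\rho^{t+1}$. ∎

## B Proofs of Proposition 3 and Corollary 2

*Proof of Proposition 3.* Take $K'>K$, and choose $W_i$ with $I\preceq\sum_iA_i^TW_iA_i\preceq K'I$. The $i$th summand has norm at most $K'$ and has the same range as $Q_i$. Thus $A_i^TW_iA_i\preceq K'Q_i$, and summing gives $mX\succeq I/K'$. Also $mX\preceq mI$.

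Suppose that $A$ is square, and let $W=\operatorname{diag}(W_1,\dots,W_m)$. Then $W^{1/2}AA^TW^{1/2}$ has the same eigenvalues as $A^TWA$, so it dominates the identity. Its diagonal blocks do too, which means that $(A_iA_i^T)^{-1}\preceq W_i$. Hence $mX\preceq K'I$. Now let $K'\downarrow K$. ∎

*Proof of Corollary 2.* Write $M=K\min\{m,K\}$.

For the upper bound, apply Chebyshev iteration to $Xx=Xx^*$, starting from zero and using the interval in Proposition 3. The residual at $\bar x$ is $\frac1m\sum_i(\pi_i(\bar x)-\bar x)$, so each step takes one round of the same projections that APC uses. The error after $t$ steps is at most $2\rho(M)^t$. This is at most $\epsilon/2$ for some $t=O(\sqrt M\log(1/\epsilon))$.

The iteration is a fixed linear recurrence, and $\|X\|\le1$. So there are $R,\tau>0$, depending only on $m,K,\epsilon$, such that perturbing each message by at most $\tau$ keeps all messages within norm $R$ and moves the output by at most $\epsilon/2$. The ball of radius $R$ has a $\tau$-net with at most $(1+2R/\tau)^n$ points. Rounding to this net uses $O(n)$ bits in total, which is at most $C$ for large $n$.

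For the lower bound, apply Theorem 1 with

$$\kappa=\max\{K,\ M/400^2\}.$$

If $\kappa=K$, then $\kappa^*\le\kappa(X)\le K$. Otherwise $400\sqrt\kappa\le K$ and $400\kappa/m\le K$, so again $\kappa^*\le K$.

There are finitely many $t$ with $\frac12\rho(\kappa)^{t+1}>\epsilon$, and (4) holds for all of them once $n$ is large. A successful protocol must therefore have

$$t+1\ge\frac{\log(1/(2\epsilon))}{\log(1/\rho(\kappa))}\ge\frac{\sqrt\kappa}3\log\frac1{2\epsilon},$$

where the second inequality uses $\kappa\ge2$. The right side exceeds 1, so $t\ge(t+1)/2=\Omega(\sqrt M\log(1/\epsilon))$. ∎

## C Proof of Theorem 4

*Proof.* We reduce to a polynomial in one variable, in the spirit of symmetrization arguments for Boolean functions [18]. Put $\kappa=1+(m-1)K$ and $\rho=\rho(\kappa)$.

**A family of small systems.** Fix a unit vector $e\in\mathbb R^m$, and let $E=I-ee^T$. Let $s_1,\dots,s_m$ be the unit vertices of a regular simplex in $e^\perp$, so that $\sum_is_i=0$ and $\sum_is_is_i^T=\frac m{m-1}E$. For $\mu\in[1/\kappa,1]$, define

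$$w_i=\sqrt{1-\mu}\,e-\sqrt\mu\,s_i,\qquad a_i=\sqrt\mu\,e+\sqrt{1-\mu}\,s_i.$$

Let the rows of $A_i$ be an orthonormal basis of $w_i^\perp$. For $\tau>0$, the matrix $a_ia_i^T+\tau(E-s_is_i^T)$ vanishes on $w_i$ and is positive definite on $w_i^\perp$. It therefore equals $A_i^TW_iA_i$ for some $W_i\succ0$. The average of these matrices over $i$ is

$$\mu\,ee^T+\frac{1-\mu+(m-2)\tau}{m-1}\,E.$$

If $\mu>1/m$, the choice $\tau=(m\mu-1)/(m-2)$ makes this a multiple of the identity. If $\mu\le1/m$, its condition number tends to $\frac{1-\mu}{(m-1)\mu}\le K$ as $\tau\downarrow0$. So $\kappa^*\le K$ for every $\mu$. The same holds for a direct sum of such systems, because the weights of each summand can be scaled separately.

**The hard system.** Let $\mu_0,\dots,\mu_t$ be the extremal points of the degree-$t$ Chebyshev polynomial on $[1/\kappa,1]$, and let $\ell_0,\dots,\ell_t$ be their Lagrange polynomials. The numbers $\ell_l(0)$ alternate in sign. Interpolating the Chebyshev polynomial therefore gives

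$$\Lambda:=\sum_l|\ell_l(0)|=\tfrac12(\rho^{-t}+\rho^t)\le\rho^{-t}.$$

Put $\lambda_l=|\ell_l(0)|/\Lambda$. Take the direct sum of the systems with parameters $\mu_0,\dots,\mu_t$, with $x^*=\bigoplus_l\sqrt{\lambda_l}\,e$ and $b=Ax^*$.

**The error.** Let $P_i=I-Q_i$. Consider the vectors $x^*-fx^*$, where $f$ is a linear combination of products of at most $t$ of the $P_i$, with coefficients summing to one. They form an affine space that contains $0$, and hence a linear space. Since $\pi_i(x)=x^*-P_i(x^*-x)$, induction on $t$ shows that this space contains $\mathcal V_t$.

In the summand with parameter $\mu$, we have $P_i=w_iw_i^T$. So for $k\ge1$,

$$\langle e,P_{i_1}\cdots P_{i_k}e\rangle=(1-\mu)\Big(1-\frac{m\mu}{m-1}\Big)^{k'},$$

where $k'\le k-1$ is the number of adjacent pairs of distinct indices. Thus $\langle e,fe\rangle=\phi(\mu)$ for a polynomial $\phi$ of degree at most $t$ with $\phi(0)=1$. For $x=x^*-fx^*$, we conclude that

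$$\|x-x^*\|\ge\Big(\sum_l\lambda_l\phi(\mu_l)^2\Big)^{1/2}\ge\sum_l\lambda_l|\phi(\mu_l)|\ge\frac1\Lambda\Big|\sum_l\ell_l(0)\phi(\mu_l)\Big|=\frac1\Lambda\ge\rho^t.\qquad∎$$
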